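# Prescribed-Time Boresight Control Under Pointing Constraints With Torque of Optimal Worst-Case Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines, up to constant factors, the worst-case torque needed to reorient the boresight of a fully actuated rigid spacecraft from rest within a prescribed time $T$. The boresight must avoid at most $m$ known, fixed cones with half-angles below $90^\circ$. The cones may overlap in clusters of at most $k$, provided that the start and the goal are connected in the free space. For disturbances bounded by $\bar d$, the least sufficient torque is $\bar d+\Theta(\min\{k^2,m\}\sqrt m/T^2)$, with constants that depend only on the inertia and the body-fixed boresight axis. In particular, disjoint cones cost $\Theta(\sqrt m/T^2)$, however narrow the gaps between them. The bound is attained, with exact arrival, by a new guidance law and a discontinuous tracking controller. A continuous controller that knows neither the inertia nor $\bar d$ reaches any prescribed accuracy, and exceeds the bound by at most a factor depending on the condition number of the inertia. It also preserves safety and accuracy, though not the torque bound, from any initial angular velocity. The matching lower bound holds for every inertia matrix and every causal controller.

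**Index Terms.** Reduced attitude, prescribed-time control, pointing constraints, torque bounds, fundamental limits.

## I. Introduction

Many spacecraft must turn a telescope or camera toward a target without sweeping it across a bright object. Rotation about the boresight is usually immaterial, so the task is naturally posed on the sphere $\mathbb S^2$ [1], [2], where each bright object excludes a cap. Potential functions [3] and navigation functions [4] give explicit feedback laws for such constraints. Recently, Sawant and Tayebi [5] obtained almost global asymptotic stabilization of second-order dynamics on spheres with separated star-shaped constraints. Planning methods [6], [7] handle more general geometry, at a higher computational cost.

Time-critical missions add a deadline. Shakouri and Assadian [8] combined prescribed-time control with obstacle avoidance for Euler–Lagrange systems. Shao et al. [9], the starting point of this article, proposed an integrated boresight guidance and control (IBGC) scheme for mutually separated cones and disturbances with bounded derivative. Their guidance law reaches, by the deadline, a neighborhood of either the goal or an undesired critical point. Their controller uses an inertia model and a disturbance observer to stay in a tube around this reference. Barman et al. [10] subsequently gave a fixed-time sliding mode design on $SO(3)$ for disjoint forbidden regions, with almost global convergence to a neighborhood of the goal.

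These results do not say how much torque the deadline and the constraints require together. The scheme in [9] has bounded signals, but no explicit torque bound, and both its potential and its controller contain barrier terms. Known limits concern other quantities: the gain of prescribed-time regulators [11], the time a double integrator needs to visit many points [12], and the speed of flight through a random forest [13]. To our knowledge, neither a torque bound uniform over the positions of the cones nor a matching lower bound was previously available.

This article supplies both. Suppose that there are at most $m$ fixed cones, that each cluster of overlapping cones has at most $k$ members, and that the start and the goal are connected in the free space. Put $\kappa=\min\{k,\sqrt m\}$. There are three contributions.

1. A guidance law is designed that arrives exactly at time $T$ from every such start. Its angular rate is $O(\kappa/T)$ and its angular acceleration is $O(\kappa^2\sqrt m/T^2)$, regardless of the sizes of the cones and of the gaps.
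2. Two tracking controllers are given for bounded measurable disturbances. A continuous one ensures safety and any prescribed accuracy from any initial angular velocity, without a model or a disturbance bound. A discontinuous one, which needs bounds on the inertia and the disturbance, achieves exact arrival from rest. From rest, both obey explicit torque bounds that are uniform in the accuracy.
3. For every inertia matrix and boresight axis, configurations are constructed in which no causal controller starting from rest can improve the order of the torque or of the angular rate. The coefficient one of $\bar d$ in the bound for the discontinuous controller is also optimal.

Several ingredients are borrowed. The division into guidance and tube tracking follows [9] and, in a related form, [7]. Averaging over random great circles comes from geometric separator theory [14], and following obstacle boundaries is the idea of the bug algorithms [15]. The linear complexity of a union of discs is due to [16]. The tracking laws are instances of funnel control [17], [18] and of sliding mode control started on the sliding surface [19]. The lower bound uses the finite-horizon lattice familiar from the Lorentz gas [20]. What is new is the sharp torque law, together with the route estimate and the rigid-body impulse estimate that prove it.

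Section II gives a geometric lemma and states the problem. Section III presents the guidance law, the controllers and the lower bound. Section IV works out an example, and Section V concludes.

## II. Preliminaries and Problem Formulation

### A. Notations

The Euclidean norm is $\|\cdot\|$, and $\|z\|_M=(z^\top Mz)^{1/2}$ for a positive definite matrix $M$. We write $[y]_\times z=y\times z$. The geodesic distance on $\mathbb S^2$ is $\operatorname{dist}(x,y)=\arccos(x^\top y)$. A *cap* with center $f$ and half-angle $\theta$ is the set $\{x:\operatorname{dist}(x,f)\le\theta\}$. An *arc* is a closed connected subset of a circle on $\mathbb S^2$, possibly a point or the whole circle.

### B. Geometry of a Cluster of Caps

**Lemma 1.** Let $K$ be a connected union of $n$ caps with half-angles in $(0,\pi/2)$. Let $A$ be its area, and put $D=4\sqrt{nA}$. Then:

1. The geodesic diameter of $K$ is at most $D$.
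2. The boundary $\partial K$ is a union of at most $6n$ arcs, of total length at most $D$.
3. For $p\in\mathbb S^2$, a uniformly random great circle through $p$ meets $K$ with probability at most $D/s$, where $s=\max_{x\in K}\sin\operatorname{dist}(p,x)$.

*Proof.* See Appendix A. ∎

### C. Problem Formulation

The attitude $R\in SO(3)$ and the body angular velocity $\omega\in\mathbb R^3$ obey

$$\dot R=R[\omega]_\times,\qquad J\dot\omega=J\omega\times\omega+u+d. \tag{1}$$

Here $u$ is the control torque and $d$ is the disturbance. The inertia matrix $J$ is constant, symmetric and positive definite, with smallest and largest eigenvalues $\lambda_m$ and $\lambda_M$. For a body-fixed axis $b\in\mathbb S^2$, the boresight is $x=Rb$. It satisfies $\dot x=(R\omega)\times x$. The state $(R,\omega)$ is measured.

**Assumption 1.** The disturbance is measurable and $\|d(t)\|\le\bar d$.

The forbidden zones $\mathcal P_i$ are known, fixed caps with centers $f_i$ and half-angles $\theta_i\in(0,\pi/2)$. The free space is $\mathcal F=\mathbb S^2\setminus\bigcup_i\mathcal P_i$. A *cluster* is a connected component of $\bigcup_i\mathcal P_i$. Fix integers $1\le k\le m$ and set

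$$\kappa:=\min\{k,\sqrt m\}.$$

**Assumption 2.** There are at most $m$ zones, and each cluster consists of at most $k$ of them. The start $x_0=x(0)$ and the goal $x^*$ lie in the same connected component of $\mathcal F$.

The assumptions of [9] imply Assumptions 1 and 2 with $k=1$. Taking $k=m$ allows arbitrary overlaps. The connectivity condition is necessary for the task to be solvable.

**Problem 1.** Given $T>0$, keep $x(t)\in\mathcal F$ for all $t\ge0$ and bring $x$ to $x^*$ by time $T$, with as little torque as possible.

A controller is *causal* if its output on each interval $[0,t]$ is determined by the problem data and by the disturbance on $[0,t]$. This covers every feedback law with unique closed-loop solutions, and it permits knowledge of $J$ and of the current disturbance.

Call $\bar u$ *sufficient* if the following holds for every configuration satisfying Assumption 2. Some causal controller with $\|u\|\le\bar u$, starting from $\omega(0)=0$, ensures $x(t)\in\mathcal F$ for $t\ge0$ and $x(t)=x^*$ for $t\ge T$, for all disturbances satisfying Assumption 1. Let $U^*(m,k)$ be the infimum of the sufficient values.

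## III. Main Results

The guidance module computes a reference once, at $t=0$, and the control module tracks it within a safety margin. We describe the two modules and then prove that their combination has optimal order.

### A. Prescribed-Time Boresight Guidance

Enlarge each half-angle by a margin $\epsilon>0$. Call $\epsilon$ *admissible* if

- the enlarged half-angles are below $\pi/2$;
- different clusters remain disjoint;
- $x_0$ and $x^*$ remain connected outside the enlarged caps.

Every sufficiently small $\epsilon$ is admissible. Indeed, different clusters are a positive distance apart, and a path in $\mathcal F$ from $x_0$ to $x^*$ has positive distance from the zones.

In this subsection and Appendix B, $K$ ranges over the enlarged clusters. Let $n_K$, $A_K$, $D_K$ and $s_K(p)$ be the quantities of Lemma 1. If $x_0=x^*$, use the constant reference. Otherwise, proceed in three steps.

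*Step 1: Two great circles.* For each $p\in\{x_0,x^*\}$, choose a great circle $\mathcal C_p$ through $p$ that minimizes

$$W_p(\mathcal C)=\sum_{K\cap\mathcal C\ne\emptyset}\left(\frac{D_K}{\kappa}+\frac{\sqrt{n_KD_K}}{\kappa m^{1/4}}+\sqrt{\frac{s_K(p)}{m}}\right). \tag{2}$$

This is a finite search, because $W_p$ changes only at the at most $2m$ great circles through $p$ that are tangent to a cap. Choose $y\in\mathcal C_{x_0}\cap\mathcal C_{x^*}$. Let $\gamma$ run from $x_0$ to $y$ along $\mathcal C_{x_0}$, and then to $x^*$ along $\mathcal C_{x^*}$, each leg having length at most $\pi$.

*Step 2: Detours.* Follow $\gamma$ until it meets a cluster $K$. Move along $\partial K$ to the last point of $\gamma$ in $K$, using at most one subarc of each arc in Lemma 1. Resume $\gamma$ and repeat. The resulting route is a sequence of arcs of positive lengths $\ell_j$. Put

$$L=\sum_j\ell_j,\qquad S=\sum_j\sqrt{\ell_j}.$$

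*Step 3: Timing.* Give the $j$th arc the duration

$$T_j=\frac T2\left(\frac{\ell_j}{L}+\frac{\sqrt{\ell_j}}{S}\right). \tag{3}$$

These durations sum to $T$. At time $t'$ after entering the arc, the reference $x_r$ has covered the length $\ell_j\psi(t'/T_j)$, where $\psi(s)=s-\sin(2\pi s)/(2\pi)$. Set $x_r(t)=x^*$ for $t\ge T$, and define $\Omega_r=x_r\times\dot x_r$, so that $\dot x_r=\Omega_r\times x_r$.

**Theorem 1.** Under Assumption 2, for every $T>0$ and every admissible $\epsilon$, the reference is well defined and of class $C^2$. Moreover:

1. $x_r(0)=x_0$, $\Omega_r(0)=0$, and $x_r(t)=x^*$ for $t\ge T$. Also, $\operatorname{dist}(x_r(t),f_i)\ge\theta_i+\epsilon$ for all $i$ and $t$.
2. $\|\Omega_r\|\le4L/T$ and $\|\dot\Omega_r\|\le40\pi S^2/T^2$.
3. $L\le900\,\kappa$ and $S\le2300\,\kappa m^{1/4}$.

*Proof.* See Appendix B. ∎

**Remark 1.** A short route is not enough. Under an acceleration limit, a rest-to-rest move along an arc of length $\ell$ takes time of order $\sqrt\ell$, so the relevant cost is $S$. The three terms in (2) control the length of the detours, their contribution to $S$, and the contribution of the pieces between them.

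### B. Prescribed-Time Boresight Tracking Control

Let $x_r$ be any $C^2$ reference that satisfies item 1 of Theorem 1 for some $\epsilon\in(0,\pi/2)$. Suppose that $\|\Omega_r\|\le v$ and $\|\dot\Omega_r\|\le a$. Define

$$\omega_c=R^\top\Big(\Omega_r+\frac1T\,x\times x_r\Big),\qquad z=\omega-\omega_c, \tag{4}$$

$$U=\bar d+\lambda_M\Big[a+\Big(v+\frac4T\Big)^2\Big]. \tag{5}$$

Note that $z(0)=\omega(0)$.

The continuous controller uses a weight $M$, to which we associate a factor $\chi$:

- If $J$ is unknown, take $M=I_3$ and $\chi=(\lambda_M+\lambda_m)/(2\sqrt{\lambda_M\lambda_m})$.
- If $J$ is known, one may take $M=J/\lambda_m$ and $\chi=1$.

The factor $\chi$ enters only the analysis. With $\nu=\|\omega(0)\|_M$ and any gain $c_1>0$, put

$$\varphi(t)=\frac{\epsilon}{4T}+2\nu e^{-4\nu t/\epsilon},\qquad \xi=\frac{\|z\|_M}{\varphi},\qquad u=-\frac{c_1\xi}{1-\xi}\,\frac{z}{\|z\|}, \tag{6}$$

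with $u=0$ at $z=0$. The discontinuous controller is

$$u=-\bar u\,\frac{z}{\|z\|},\qquad \bar u\ge U. \tag{7}$$

It is understood in the sense of Filippov [21], so at $z=0$ the torque may take any value of norm at most $\bar u$.

**Theorem 2.** Under Assumption 1, the following hold.

1. For every $\omega(0)$, the closed loop (1), (6) has a unique global solution, and $\omega$ and $u$ are bounded. For all $t\ge0$, $\operatorname{dist}(x,x_r)<\epsilon$ and $x\in\mathcal F$. For $t\ge T$, $\operatorname{dist}(x,x^*)<\epsilon$ and $\|\omega\|\le2\epsilon/T$.
2. If $\omega(0)=0$, then (6) also ensures $\|u\|\le\chi U$ and $\|\omega\|\le v+2/T$ for all $t\ge0$.
3. If $\omega(0)=0$, then (7) ensures $x=x_r$ and $\omega=R^\top\Omega_r$ for all $t\ge0$. In particular, $x=x^*$ and $\omega=0$ for $t\ge T$.

*Proof.* We have $J\dot z=u+w$, where $w=d+J\omega\times\omega-J\dot\omega_c$ and

$$\dot\omega_c=-z\times\omega_c+R^\top\Big(\dot\Omega_r+\frac1T(\dot x\times x_r+x\times\dot x_r)\Big).$$

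Since $\|\omega_c\|\le v+1/T$, the term $w$ is bounded whenever $z$ is. If $\|z\|\le1/T$, then $\|\omega\|\le v+2/T$ and

$$\|w\|\le\bar d+\lambda_M\Big[\Big(v+\frac2T\Big)^2+\frac1T\Big(v+\frac1T\Big)+a+\frac1T\Big(2v+\frac2T\Big)\Big]\le U. \tag{8}$$

Let $\sigma=\operatorname{dist}(x,x_r)$. This function is locally Lipschitz, and $\sigma(0)=0$. From

$$\frac{d}{dt}(x^\top x_r)=(R\omega-\Omega_r)^\top(x\times x_r)$$

and (4), we obtain, almost everywhere while $\sigma<\pi/2$,

$$\dot\sigma\le-\frac{\sin\sigma}{T}+\|z\|\le-\frac{\sigma}{2T}+\|z\|. \tag{9}$$

*The continuous controller.* The law (6) is locally Lipschitz in the state on $\{\xi<1\}$, and $\xi(0)<1/2$. So there is a unique maximal solution in this set. Along it, $\|z\|\le\|z\|_M<\varphi(0)$, and hence $\|w\|\le\bar w$ for some constant $\bar w$.

Put $g=J^{-1}Mz$. For both choices of $M$,

$$g^\top z\ge\|g\|\,\|z\|/\chi,\qquad \|g\|\ge\|z\|_M/\lambda_M.$$

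The only case that is not immediate is the first inequality for $M=I_3$, which is Kantorovich's inequality. It follows from $(\lambda_m^{-1}I_3-J^{-1})(J^{-1}-\lambda_M^{-1}I_3)\succeq0$ and the arithmetic–geometric mean inequality.

Consequently, whenever $z\ne0$ and $\|u\|\ge\chi\bar w$,

$$\varphi\dot\xi=\frac{g^\top(u+w)}{\|z\|_M}-\xi\dot\varphi\le-\frac1{\lambda_M}\Big(\frac{\|u\|}{\chi}-\bar w\Big)+|\dot\varphi|.$$

Thus $\dot\xi\le0$ almost everywhere on the set where $\|u\|>\chi(\bar w+\lambda_M\sup|\dot\varphi|)$. Since $\|u\|$ is a strictly increasing function of $\xi$,

$$\|u(t)\|\le\max\big\{\|u(0)\|,\ \chi(\bar w+\lambda_M\sup|\dot\varphi|)\big\}. \tag{10}$$

Therefore $\xi$ stays away from $1$, and the solution is global.

By (9),

$$\sigma(t)\le\int_0^te^{-(t-s)/(2T)}\varphi(s)\,ds<\frac\epsilon2+\frac\epsilon2=\epsilon .$$

This proves the tube bound, and with it safety and the terminal accuracy. For $t\ge T$ we have $2\nu e^{-4\nu t/\epsilon}\le\epsilon/(2eT)$, so $\|\omega\|\le\sigma/T+\varphi\le2\epsilon/T$. Item 1 follows.

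If $\omega(0)=0$, then $u(0)=0$ and $\varphi\equiv\epsilon/(4T)<1/T$. By (8) we may take $\bar w=U$, and (10) gives item 2.

*The discontinuous controller.* The closed loop is a differential inclusion that is measurable in time, upper semicontinuous in the state, and locally bounded with compact convex values. Hence it has solutions [21]. While $\|z\|\le1/T$, (8) gives

$$\frac{d}{dt}\Big(\frac12z^\top Jz\Big)\le-(\bar u-U)\|z\|\le0 .$$

Since $z(0)=0$, it follows that $z\equiv0$. Then (9) gives $\sigma\equiv0$. The solution is therefore unique and global, and item 3 holds. ∎

### C. Optimality of the Torque

A torque bound does not directly limit the acceleration of the boresight, because the gyroscopic term in (1) grows quadratically with $\omega$. A lower bound must exclude the possibility that a spinning spacecraft weaves between the zones at little cost. The next lemma does so. Write $\tau=u+d$ for the net torque.

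**Definition 1.** A set $Z\subset\mathbb S^2$ is *$(r,\eta)$-opaque* if every $C^1$ curve $x:[0,h]\to Z$ with $h\|\dot x(0)\|=r$ satisfies $\max_t\|\dot x(t)-\dot x(0)\|>\eta\|\dot x(0)\|$.

**Lemma 2.** For every $J$, $b$ and $\eta>0$ there is a constant $N$, depending only on $J/\lambda_M$, $b$ and $\eta$, with the following property for all $r>0$. Suppose that a solution of (1) keeps $x$ in an $(r,\eta)$-opaque set on a compact time interval $I$, and that

$$|I|\int_I\|\tau\|\,dt\le\lambda_Mr.$$

Then $\|x(t)-x(t')\|\le Nr$ for all $t,t'\in I$. No bound on $\omega$ is assumed.

*Proof.* See Appendix C. ∎

**Theorem 3.** For every $J$ and $b$ there is $c>0$, depending only on $J/\lambda_M$ and $b$, with the following property. For all $1\le k\le m$ there are zones and points $x_0,x^*$ satisfying Assumption 2 such that, for every $T>0$:

1. Every solution of (1) that starts from rest at $x_0$, stays in the closure of $\mathcal F$ on $[0,T]$, and has $\operatorname{dist}(x(T),x^*)\le\pi/2$ satisfies
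$$\frac1T\int_0^T\|\tau\|\,dt\ge c\lambda_M\frac{\kappa^2\sqrt m}{T^2},\qquad \max_{[0,T]}\|\omega\|\ge\frac{c\kappa}{T}. \tag{11}$$
2. Suppose that a causal controller with $\|u\|\le\bar u$ produces such a solution for every smooth disturbance with bounded derivative and $\|d\|\le\bar d$. Then $\bar u\ge\bar d+c\lambda_M\kappa^2\sqrt m/T^2$.

*Proof.* See Appendix D. ∎

We can now state the main result.

**Theorem 4.** There is an absolute constant $C$ with the following property. Let Assumptions 1 and 2 hold, let $T>0$, let $\epsilon$ be admissible, and use the reference of Theorem 1. Put

$$\bar U=\bar d+C\lambda_M\kappa^2\sqrt m/T^2 .$$

1. From every initial angular velocity, controller (6) keeps $x$ in $\mathcal F$ and ensures $\operatorname{dist}(x(t),x^*)<\epsilon$ for $t\ge T$. From rest, it also ensures $\|u\|\le\chi\bar U$ and $\|\omega\|\le C\kappa/T$.
2. From rest, controller (7) with $\bar u=\bar U$ keeps $x$ in $\mathcal F$, ensures $\|\omega\|\le C\kappa/T$, and achieves $x(t)=x^*$ and $\omega(t)=0$ for $t\ge T$.
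3. With $c$ as in Theorem 3,
$$\bar d+c\lambda_M\frac{\min\{k^2,m\}\sqrt m}{T^2}\ \le\ U^*(m,k)\ \le\ \bar d+C\lambda_M\frac{\min\{k^2,m\}\sqrt m}{T^2}. \tag{12}$$

*Proof.* Theorem 1 allows $v=3600\kappa/T$ and $a=40\pi\cdot2300^2\kappa^2\sqrt m/T^2$. Then (5) gives $U\le\bar U$ with $C=7\times10^8$. Items 1 and 2 follow from Theorem 2. Item 3 follows from item 2 and Theorem 3. ∎

**Remark 2.** Disjoint cones cost torque of order $\sqrt m/T^2$, and arbitrary overlaps cost $m^{3/2}/T^2$. The transition between the two laws ends at $k=\sqrt m$. The first bound in (11) concerns the mean torque. Hence, when $\bar d=0$, the same scheme also has optimal worst-case order for $\int_0^T\|u\|\,dt$ and $\int_0^T\|u\|^2dt$.

**Remark 3.** In [9], any two cones are separated by more than a given clearance $2\iota$, with $\iota\in(0,\pi/2)$. For that class, the worst-case torque is

$$\bar d+\Theta\big(\lambda_M\min\{\sqrt m,1/\iota\}/T^2\big).$$

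For the upper bound, the caps of half-angle $\iota$ about the centers are disjoint, so there are at most $\pi^2/\iota^2$ zones. For the lower bound, the configuration of Appendix D with $k=1$ and size parameter $n$ has clearance at least $0.03/(4n)$. Take $n=\lfloor\min\{\sqrt{m/50},\,0.003/\iota\}\rfloor$, or use the one-cap example there if this number is below $n_0$.

**Remark 4.** The bounds in (12) describe the worst case, and their constants are far from optimized. For a given configuration one should use (5) with the actual reference.

A uniform torque bound needs some restriction on $\omega(0)$, since the boresight could start arbitrarily close to a zone and move toward it. Controller (7) is discontinuous and needs bounds on $\lambda_M$ and on the disturbance. Unlike the guidance law of [9], ours is a planning step and not a vector field.

## IV. Illustrative Example

We evaluate (5) for the spacecraft, the disturbance and the five physical cones in [9, Sec. IV]. The virtual cone used there is not needed. Take $T=150$ s and

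$$x_0=[0.809,\ 0.587,\ 0.0308]^\top,\qquad x^*=[-0.939,\ -0.305,\ 0.1589]^\top .$$

Gershgorin's theorem gives $12.7\le\lambda_m\le\lambda_M\le22.1$ kg·m², so $\chi\le1.04$. The disturbance satisfies Assumption 1 with $\bar d=0.017$ Nm.

Theorem 2 accepts any safe reference. The two geodesic arcs through $y=[1,-1,3]^\top/\sqrt{11}$ have lengths of about $1.48$ and $1.62$, and they clear all five cones by more than $8^\circ$. Formula (3) assigns them about $72.4$ s and $77.6$ s. This gives $v\le0.042$ rad/s and $a\le0.0018$ rad/s², so $\chi U<0.17$ Nm.

Thus, from rest, controller (6) with $M=I_3$ completes the maneuver with torque below $0.17$ Nm. This holds for every gain $c_1$ and every accuracy $\epsilon\le8^\circ$. The figure is an a priori bound; no simulation or experiment is reported here.

## V. Conclusions and Future Works

For maneuvers from rest among $m$ fixed cones in clusters of at most $k$, the worst-case torque of prescribed-time boresight reorientation is $\bar d+\Theta(\min\{k^2,m\}\sqrt m/T^2)$. The proposed scheme attains this order from every start that is connected to the goal, with a bound independent of the clearance and of the accuracy. The sharp constants remain open, as do the corresponding laws for moving cones and for several sensitive axes.

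## Appendix A: Proof of Lemma 1

*1) Diameter.* Go through the caps in order of decreasing half-angle, and keep a cap if it is disjoint from those already kept. After their half-angles are tripled, the kept caps cover $K$. Since $K$ is connected, any two of its points are joined by a chain of distinct tripled caps.

A cap of half-angle $\theta\le\pi/2$ has area $4\pi\sin^2(\theta/2)\ge8\theta^2/\pi$. Summing over the kept caps, which are disjoint, we get

$$\operatorname{diam}K\le6\sum_j\theta_j\le6\Big(n\sum_j\theta_j^2\Big)^{1/2}\le6\sqrt{\pi nA/8}\le D .$$

*2) Boundary.* Pass to a minimal subfamily of caps with union $K$. No cap of this subfamily contains another. The polyhedron

$$\mathcal Q=\{y\in\mathbb R^3:\ f_i^\top y\le\cos\theta_i\ \text{for all }i\}$$

has the origin in its interior. By minimality, each inequality defines a facet. Let $E_i$ be the intersection of the $i$th facet with $\mathbb S^2$. Then $\partial K\subset\bigcup_iE_i$.

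If the $i$th facet has $e_i$ edges, then $E_i$ is a circle with $e_i$ open half-planes removed. So it has at most $\max\{1,e_i\}$ components, each an arc. The adjacency graph of the facets is simple, and radial projection shows that it is planar. Euler's formula therefore gives $\sum_i\max\{1,e_i\}\le6n$.

A component of positive length lies in $\partial K$, because all but finitely many of its points lie outside the other caps. After deleting the one-point components that are not in $\partial K$, we have written $\partial K$ as a union of at most $6n$ arcs.

To bound the length, let $\Sigma_i$ be the union of the half-open geodesic segments $[f_i,y)$ with $y\in E_i$. For $z\in[f_i,y)$ and any $j$,

$$\theta_j-\operatorname{dist}(z,f_j)\le\operatorname{dist}(y,f_j)-\operatorname{dist}(z,f_j)\le\operatorname{dist}(y,z)=\theta_i-\operatorname{dist}(z,f_i).$$

Suppose that $z$ also lies in $\Sigma_j$ with $j\ne i$. The symmetric inequality then forces equality throughout. So $y$ lies on both boundary circles, and $f_i$ and $f_j$ lie on the same geodesic ray from $y$. Then one cap contains the other, a contradiction. Hence the sets $\Sigma_i$ are disjoint.

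Writing $|E_i|$ for length, the area of $\Sigma_i$ is $|E_i|\tan(\theta_i/2)$. Also, $|E_i|\le2\pi\sin\theta_i\le4\pi\tan(\theta_i/2)$. It follows that $\sum_i|E_i|^2\le4\pi A$, and so $\sum_i|E_i|\le\sqrt{4\pi nA}\le D$.

*3) Probability.* We may assume $D<s$. Choose $z\in K$ attaining the maximum $s$. By item 1, $K$ lies in the cap of half-angle $D$ about $z$.

Consider the great circle through $p$ that makes the angle $\phi$ with the direction of $z$. Its distance from $z$ is $\arcsin(s|\sin\phi|)$. It can meet $K$ only if $|\sin\phi|\le D/s$. This event has probability $\frac2\pi\arcsin(D/s)\le D/s$. ∎

## Appendix B: Proof of Theorem 1

*The route exists.* We use a classical fact of plane topology [22]: if $K\subset\mathbb S^2$ is compact and connected, then each component of $\mathbb S^2\setminus K$ has connected boundary.

Each cluster is treated at most once in Step 2, because $\gamma$ does not return to it after the exit point. Let $G$ be the component of $\mathbb S^2\setminus K$ containing $x_0$ and $x^*$. Before the entry point on $K$, the route avoids $K$, since earlier detours lie in other clusters. After the exit point, $\gamma$ avoids $K$ and ends at $x^*$. Hence both points lie in the connected set $\partial G\subset\partial K$.

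They are therefore joined by a chain of distinct arcs from Lemma 1 in which consecutive arcs intersect. One subarc from each gives the detour. The route never enters the interior of an enlarged cap, which proves the margin in item 1.

*The time law.* The functions $\psi'$ and $\psi''$ vanish at $0$ and $1$. So $x_r$ is $C^2$, and the rest of item 1 holds.

We have $|\psi'|\le2$ and $|\psi''|\le2\pi$, and the $j$th arc lies on a circle of Euclidean radius at least $\ell_j/(2\pi)$. By (3),

$$\|\Omega_r\|\le\frac{2\ell_j}{T_j}\le\frac{4L}{T},$$

$$\|\dot\Omega_r\|\le\|\ddot x_r\|\le\frac{2\pi\ell_j}{T_j^2}+\frac{2\pi}{\ell_j}\Big(\frac{2\ell_j}{T_j}\Big)^2=\frac{10\pi\ell_j}{T_j^2}\le\frac{40\pi S^2}{T^2}.$$

This is item 2.

*The cost of the great circles.* Fix $p$, and write $\rho=\operatorname{dist}(p,\cdot)$ and $s_K=s_K(p)$. Since $\sin\rho\ge2\rho/\pi$ on $[0,\pi/2]$,

$$\int_0^\pi(\sin\rho)^{-q}\,d\rho\le\frac{\pi}{1-q},\qquad0\le q<1. \tag{13}$$

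The clusters are disjoint, and $\sin\rho\le s_K$ on $K$. Integrating $(\sin\rho)^{-1}$ and $(\sin\rho)^{-4/3}$ over the sphere gives

$$\sum_KA_Ks_K^{-1}\le2\pi^2,\qquad\sum_KA_Ks_K^{-4/3}\le3\pi^2 .$$

Also, $\sum_Kn_K\le m$, $\sum_KA_K\le4\pi$ and $n_K\le k$.

Let $\pi_K\le\min\{1,D_K/s_K\}$ be the probability in Lemma 1. Using $\pi_K\le D_K/s_K$ and Hölder's inequality,

$$\begin{aligned}
\sum_K\pi_KD_K&\le16\sum_Kn_KA_Ks_K^{-1}\le316\,k,\\
\sum_K\pi_K\sqrt{n_KD_K}&\le8k\sum_Kn_K^{1/4}\big(A_Ks_K^{-4/3}\big)^{3/4}\le102\,km^{1/4},\\
\sum_K\pi_K\sqrt{s_K}&\le4\sum_Kn_K^{1/2}\big(A_Ks_K^{-1}\big)^{1/2}\le18\sqrt m .
\end{aligned}$$

Using $\pi_K\le1$ instead, the first two sums are at most

$$4\sqrt{4\pi m}\le15\sqrt m\qquad\text{and}\qquad2(4\pi)^{1/4}m^{3/4}\le4\sqrt m\,m^{1/4},$$

respectively. So $k$ may be replaced by $\kappa$ in the first two estimates. The mean of $W_p$ is then at most $316+102+18$, and hence

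$$W_p(\mathcal C_p)\le440. \tag{14}$$

*The cost of the route.* Every cluster that causes a detour meets one of the two great circles. By Lemma 1, its detour has length at most $D_K$ and contributes at most $\sqrt{6n_KD_K}$ to $S$. By (14), $L\le2\pi+880\kappa\le900\kappa$, and the detours contribute at most $880\sqrt6\,\kappa m^{1/4}$ to $S$.

It remains to treat the pieces of $\gamma$ that are retained. On the leg with endpoint $p$, they are nonoverlapping intervals $[\alpha_j,\alpha_j+\ell_j]$ of the variable $\rho\in[0,\pi]$. The end $\alpha_j$ is either $p$ or a point of a cluster that meets $\mathcal C_p$. Such a point is an exit point if $p=x_0$ and an entry point if $p=x^*$, so different pieces correspond to different clusters. By (14),

$$\sum_j\sqrt{\sin\alpha_j}\le440\sqrt m .$$

Let $B_j$ be the integral of $(\sin\rho)^{-1/2}$ over the $j$th interval. By (13), $\sum_jB_j\le2\pi$. On that interval $\sin\rho\le\sin\alpha_j+\ell_j$, so

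$$\ell_j\le B_j\big(\sqrt{\sin\alpha_j}+\sqrt{\ell_j}\big).$$

Solving this quadratic inequality gives $\sqrt{\ell_j}\le B_j+\big(B_j\sqrt{\sin\alpha_j}\big)^{1/2}$. By the Cauchy–Schwarz inequality,

$$\sum_j\sqrt{\ell_j}\le2\pi+\big(2\pi\cdot440\sqrt m\big)^{1/2}\le59\,m^{1/4}.$$

Adding the two legs and the detours gives $S\le(118+880\sqrt6)\kappa m^{1/4}\le2300\,\kappa m^{1/4}$. ∎

## Appendix C: Proof of Lemma 2

Dividing $J$ and $\tau$ by $\lambda_M$, we may assume $\lambda_M=1$. In this appendix, $C$ denotes constants that depend only on $J$, $b$ and $\eta$. Put

$$W=\max_I\|\omega\|,\qquad\Delta=\int_I\|\tau\|\,dt\le r/|I| .$$

*An algebraic inequality.* Let $F(\omega)=J^{-1}(J\omega\times\omega)$. Define homogeneous polynomial maps $p_j$ of degree $j$ by

$$p_1=\omega\times b,\qquad p_{j+1}=\omega\times p_j+\frac{\partial p_j}{\partial\omega}F(\omega).$$

Along solutions of (1),

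$$\dot x=Rp_1,\qquad\frac{d}{dt}(Rp_j)=Rp_{j+1}+R\frac{\partial p_j}{\partial\omega}J^{-1}\tau. \tag{15}$$

We claim that

$$\|p_3\|+\|\omega\|^2\|J\omega\times b\|\le C\big(\|\omega\|^2\|p_1\|+\|\omega\|\,\|p_2\|\big). \tag{16}$$

By homogeneity, it suffices to consider $\|\omega\|=1$.

*Case 1: $b$ is an eigenvector of $J$.* Then $F(\pm b)=0$, so all the $p_j$ vanish at $\omega=\pm b$, as does $J\omega\times b$. The left side of (16) is Lipschitz on the unit sphere and vanishes at $\pm b$. It is therefore at most $C\|\omega\times b\|=C\|p_1\|$.

*Case 2: $b$ is not an eigenvector of $J$.* The map $p_1$ vanishes only at $\pm b$, where $p_2=F(b)\times b$. If this were zero, then $Jb\times b=\mu Jb$ for some scalar $\mu$. The inner product with $b$ would give $\mu=0$, so $Jb\times b=0$, a contradiction. Thus $\|p_1\|+\|p_2\|$ has a positive minimum on the unit sphere, and (16) follows.

*A speed bound on short intervals.* Let $I'\subset I$ be an interval of length $h>0$ with $hW\le\delta$, where $\delta\in(0,1]$ will be fixed shortly. Put

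$$q=Rp_2,\qquad V=\max_{I'}\|\dot x\|,\qquad Q=\max_{I'}\|q\|.$$

Write $\operatorname{osc}$ for the largest distance between two values of a function. By (15) and (16),

$$\int_{I'}\|\ddot x-q\|\,dt\le C\Delta,\qquad\operatorname{osc}_{I'}q\le Ch(W^2V+WQ)+CW\Delta .$$

Comparing $q$ with a value of norm $Q$ and integrating over $I'$ gives

$$hQ\le2V+C\Delta+h\operatorname{osc}_{I'}q\le2V+C\Delta+C(\delta^2V+\delta hQ+\delta\Delta).$$

Fix $\delta$ so that $C\delta\le1/2$ in this inequality. Then

$$hQ\le C(V+\Delta). \tag{17}$$

Hence, on any subinterval of $I'$ of length $h'$,

$$\operatorname{osc}\dot x\le h'Q+C\Delta\le C_1\big(Vh'/h+\Delta\big)$$

for a constant $C_1$.

Let $B=\max\{2,C_1/\eta\}$, and suppose that $V>B(r/h+\Delta)$. Then $h':=r/V<h/2$. So $I'$ contains a subinterval of length $h'$ with an endpoint at which $\|\dot x\|=V$. On this subinterval,

$$\operatorname{osc}\dot x\le C_1(r/h+\Delta)\le\eta V .$$

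After reversing time if necessary, this contradicts opacity. Thus $V\le B(r/h+\Delta)$. Since $\Delta\le r/|I|\le r/h$, we conclude with (17) that

$$V\le Cr/h,\qquad Q\le Cr/h^2. \tag{18}$$

*Slow rotation.* If $W|I|\le\delta$, take $I'=I$. By (18), the boresight travels at most $V|I|\le Cr$, as required.

*Fast rotation.* Suppose that $W|I|>\delta$, and take $h=\delta/W$. Every time in $I$ belongs to some interval $I'\subset I$ of this length. By (18), throughout $I$,

$$\|p_1\|\le CrW,\qquad\|p_2\|\le CrW^2,\qquad\Delta\le CrW .$$

We may assume that $r$ is below any fixed positive constant, since otherwise the conclusion follows from $\|x(t)-x(t')\|\le2$.

The inertial angular momentum $H=RJ\omega$ satisfies $\dot H=R\tau$. Let $H_0$ be its value at a time when $\|\omega\|=W$. Then $\|H_0\|\ge\lambda_mW$, and $\|H-H_0\|\le CrW$ on $I$. For small $r$, this gives $\|\omega\|\ge\|H\|\ge\lambda_mW/2$ on $I$.

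Now (16) yields $\|H\times x\|=\|J\omega\times b\|\le CrW$. Consequently,

$$\|H_0\times x\|\le Cr\|H_0\|\quad\text{on }I .$$

For small $r$, continuity keeps $x$ within $Cr$ of one of the two points $\pm H_0/\|H_0\|$. This proves the lemma. ∎

## Appendix D: Proof of Theorem 3

Put $n=\lfloor\sqrt{m/50}\rfloor$. We first assume $n\ge n_0$, where $n_0$ is a sufficiently large constant depending only on $J/\lambda_M$ and $b$. Below, $c$ denotes positive constants with the same dependence.

Take $x^*=[0,0,1]^\top$, and let $\Pi(x)=[x_1,x_2]^\top/(1-x_3)$ be stereographic projection. It maps the hemisphere $x_3\le0$ onto the unit disc. On this hemisphere,

$$\tfrac12\|x-x'\|\le\|\Pi(x)-\Pi(x')\|\le\|x-x'\|. \tag{19}$$

We work in the planar coordinate $y=4n\Pi(x)$. Closed discs contained in $\{\|y\|<4n\}$ correspond to caps with half-angles below $\pi/2$.

*An opaque set.* Let $\mathcal L$ be the triangular lattice of unit spacing containing the origin. Every line passes within distance $\sqrt3/4<0.44$ of $\mathcal L$. Indeed, lattice rows in any lattice direction are at most $\sqrt3/2$ apart, and lines in other directions are dense modulo $\mathcal L$. By compactness modulo $\mathcal L$, there is an absolute constant $\ell_0$ such that every segment of length $\ell_0$ comes closer than $0.44$ to $\mathcal L$.

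Let $Z$ be the set of $x\in\mathbb S^2$ for which $\|y\|\le2n$ and $y$ is at distance at least $0.45$ from $\mathcal L$. Put $r=\ell_0/(2n)$.

Suppose that a curve in $Z$ violates Definition 1 for some $\eta\le1$. Then $\|x(t)-x(0)-t\dot x(0)\|\le\eta r$ on $[0,h]$. The map $\Pi$ is smooth on the lower half of the unit ball. By Taylor's formula,

$$y(t)=y(0)+t\dot y(0)+O(\eta+1/n),$$

with an absolute implied constant. By (19), $h\|\dot y(0)\|\ge2nr=\ell_0$.

If $\eta$ is a small absolute constant and $n_0$ is large, the error term is below $0.01$. We then have a segment of length $\ell_0$ at distance at least $0.44$ from $\mathcal L$, which is impossible. Hence $Z$ is $(r,\eta)$-opaque. Let $N$ be the constant of Lemma 2 for this $\eta$.

*The zones.* Call a lattice point with $\|y\|\le3n$ a *site*. Comparing areas shows that there are fewer than $50n^2\le m$ sites.

For $j=0,\dots,\lfloor n/2\rfloor$, let $\mathcal H_j$ be the regular hexagon whose vertices are $n+2j$ times the six unit lattice vectors. The sites on $\mathcal H_j$ form a cycle with unit spacing. Put $n_d=\lceil15n/k\rceil$, and mark the $n_d$ points of $\mathcal H_j$ with polar angles

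$$(2i+j)\pi/n_d,\qquad i=0,\dots,n_d-1 .$$

For each marked point, choose a nearest site on $\mathcal H_j$ and call it a *door*. The other sites on the hexagons are *wall sites*.

Place a closed disc of radius $0.52$ at each wall site, and one of radius $0.45$ at every other site. These discs are the zones. Let $x_0$ correspond to the centroid of a lattice triangle with a vertex at the origin. It lies outside all the discs.

Two discs meet only when their centers are consecutive wall sites on one hexagon. Along a hexagon, arc length grows at most at the rate $4n/\sqrt3$ per unit of polar angle. Consecutive marked points are therefore at most $8\pi n/(\sqrt3\,n_d)<k$ apart along it. A run of wall sites lies strictly between two consecutive marked points, so it has at most $k$ members.

Each cluster is thus a single disc, or a chain of at most $k$ discs in which only consecutive discs meet. It is a closed topological disc. Finitely many disjoint closed topological discs do not separate the sphere. Hence Assumption 2 holds.

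*Every safe path is long.* Consider a solution as in item 1, up to the first time at which $\|y\|=2n$. During this period $x\in Z$. Let $t_j$ be the first time at which $y$ meets $\mathcal H_j$. These times increase with $j$ and belong to this period.

The point $y(t_j)$ is within $1/2$ of a site on $\mathcal H_j$. That site must be a door, since wall discs have radius $0.52$. So $y(t_j)$ is within distance $1$ of a marked point.

Marked points on consecutive hexagons have norms at least $\sqrt3n/2$, and their directions differ by at least $\pi/n_d$. They are thus at least

$$\sqrt3\,n\sin\frac{\pi}{2n_d}\ge\frac{\sqrt3\,n}{n_d}$$

apart. With $\mu=\min\{k,n\}$ we have $n/n_d\ge\mu/16$. Therefore

$$\|y(t_{j+1})-y(t_j)\|\ge\mu/10-2. \tag{20}$$

Put $s=2N\ell_0+1$. A planar path whose endpoints are a distance $\ell$ apart contains $\lfloor\ell/s\rfloor$ nonoverlapping time intervals, over each of which it is displaced by at least $s$. We apply this in one of two ways.

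- If $\mu\ge20(s+2)$, then (20) gives at least $\mu/(20s)$ such intervals between each of the $\lfloor n/2\rfloor$ pairs of consecutive hexagons.
- If $\mu<20(s+2)$, we use the whole period. It gives at least $\lfloor(2n-1)/s\rfloor\ge n/s$ such intervals, provided that $n_0\ge s+1$.

In both cases we obtain nonoverlapping intervals $I_1,\dots,I_q\subset[0,T]$ with $q\ge cn\mu$. On each of them $x$ stays in $Z$ and, by (19), is displaced by at least $s/(4n)>Nr$.

*Proof of item 1.* By Lemma 2, $|I_i|\int_{I_i}\|\tau\|\,dt>\lambda_Mr$ for each $i$. The Cauchy–Schwarz inequality gives

$$T\int_0^T\|\tau\|\,dt\ge\Big(\sum_{i=1}^q\Big(|I_i|\int_{I_i}\|\tau\|\,dt\Big)^{1/2}\Big)^2\ge\lambda_Mq^2r\ge c\lambda_Mn\mu^2 .$$

Also, $T\max\|\omega\|\ge qs/(4n)\ge c\mu$. Since $n\ge\sqrt m/15$ and $\mu\ge\kappa/15$, this proves (11).

If $n<n_0$, take $x_0=-x^*$ and a single small cap centered on the equator. The boresight must travel at least $\pi/2$, so $T\max\|\omega\|\ge\pi/2$. Starting from rest, the angular momentum satisfies

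$$\lambda_m\|\omega\|\le\|RJ\omega\|\le\int_0^T\|\tau\|\,dt .$$

Since $m$ is bounded in this case, (11) holds after decreasing $c$.

*Proof of item 2.* Item 1 with $d=0$ shows that $\bar u>0$. Put $\beta=\min\{1,\bar d/\bar u\}$. For $\delta>0$, let $\varrho_\delta$ be a smooth probability density supported in $[\delta,2\delta]$. Define

$$d_\delta=-\beta\,\varrho_\delta*u_\delta ,$$

where $u_\delta$ is the response of the controller to $d_\delta$, extended by zero to negative times. By causality, this determines $d_\delta$ and $u_\delta$ successively on $[0,\delta]$, $[\delta,2\delta]$, and so on. The disturbance $d_\delta$ is smooth, has bounded derivative, and satisfies $\|d_\delta\|\le\bar d$.

Along a sequence $\delta\to0$, the controls $u_\delta$ converge weak-$*$ in $L^\infty(0,T)$ to some $u$ with $\|u\|\le\bar u$. The kernels $\varrho_\delta$ form an approximate identity, so $d_\delta$ converges weak-$*$ to $-\beta u$.

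The angular momenta are bounded by $2\bar uT$, so the states are uniformly bounded and uniformly Lipschitz on $[0,T]$. A subsequence of them converges uniformly. Passing to the limit in the integral form of (1) gives a solution with net torque $(1-\beta)u$.

This solution starts from rest at $x_0$, stays in the closure of $\mathcal F$, and ends within $\pi/2$ of $x^*$. By item 1,

$$(1-\beta)\bar u\ge c\lambda_M\kappa^2\sqrt m/T^2>0 .$$

Hence $\beta<1$, and the left side equals $\bar u-\bar d$. ∎
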